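# Consistent Robust Regression When the Adversary Sees the Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression with a constant fraction of corrupted responses can be solved consistently if the adversary sees none of the data, and cannot be if it sees all of it. We ask how much the adversary can be shown. For Gaussian data, it may see every clean response and every feature except one with a nonzero coefficient. We give a polynomial time estimator, CIR, with error $O\big(\sigma\sqrt{\log(e/r)/\log(n/d)}\big)$, where $r$ is the partial correlation between the response and the hidden features. A lower bound shows that this rate is minimax optimal, including its logarithmic dependence on $r$. If the learner knows only that at most $m$ features were exposed, consistency is possible exactly when more than $2m$ coefficients are nonzero. Blurring the features does not substitute for hiding one: the responses and an arbitrarily noisy copy of the covariates let the adversary defeat every estimator.

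## 1 Introduction

In Robust Least Squares Regression (RLSR), a learner receives covariates $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and responses

$$\mathbf y=\mathbf y^\circ+\mathbf b^*,\qquad \mathbf y^\circ=X^\top w^*+\boldsymbol\epsilon,\qquad \|\mathbf b^*\|_0\le\alpha n. \tag{1}$$

Here $\boldsymbol\epsilon$ is Gaussian noise, and an adversary chooses the locations and values of the corruptions $\mathbf b^*$. The goal is to estimate $w^*$ with vanishing error while $\alpha$ stays fixed.

Bhatia, Jain, Kamalaruban and Kar [2] showed that their algorithm CRR achieves this against an *oblivious* adversary, which chooses $\mathbf b^*$ without seeing the data. They doubted that it is possible against a *fully adaptive* adversary. Their explanation was that an adversary who inspects the responses can bias the noise.

Many corruptions do depend on the response. Sensors saturate on large readings, and people misreport their income according to what it is. Such errors may depend on some of the features too. This raises the question studied here: **once the adversary has seen the responses, what must remain hidden for consistent estimation to be possible?**

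Call feature $j$ *relevant* if $w^*_j\ne0$. We show that hiding one relevant feature is necessary and sufficient.

**Table 1:** Guarantees at a constant corruption fraction.

| Paper | Breakdown point | What the adversary uses | Consistent | Polynomial time |
|---|---|---|---|---|
| [3, 5] | $\Omega(1)$ | Everything | No | Yes |
| CRR [2] | $\Omega(1)$ | Nothing | Yes | Yes |
| [10, 21, 22] | $\to1$ | Nothing | Yes | Yes |
| [8] | $\Omega(1)$ | Covariates, at random locations | Yes | No |
| [23] | $\Omega(1)$ | Everything, but only to delete points of a random subset | Yes | Yes |
| **Theorem 4** | $\Omega(1)$ | **Responses and all features but one** | **Yes** | **Yes** |
| **Theorem 6** | $1/2$ | **The same** | **Yes** | For fixed $d$ |

## 2 Related Works

We use the three benchmarks of [2]: breakdown point, adversary model and consistency.

*Oblivious and adaptive adversaries.* Against an oblivious adversary, Huber regression [10, 22] and adaptive hard thresholding [21] remain consistent as $\alpha\to1$. Against a fully adaptive one, efficient methods have bounded error [3, 5], but an error of order $\alpha\sigma$ is unavoidable [8, Section 5.1].

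*Intermediate models.* Diakonikolas, Gao, Kane, Pensia and Xie [8] let a random subset of responses be replaced by values that depend on the covariates. They obtain the rate $\sigma/\sqrt{\log(n/d)}$ and give statistical query evidence against efficient consistent estimation. Verchand et al. [23] nearly attain this rate efficiently when the adversary only deletes data. In both models, each point survives with probability at least $1-\alpha$ whatever its value. Our adversary chooses its victims after seeing the responses and can, for example, overwrite both tails. Our model and theirs are incomparable.

*Measurement error in the outcome.* For Gaussian covariates, a distortion of the response generally preserves the direction of $w^*$ but not its length [18, 19]. Econometricians call a hidden feature an exclusion restriction, and use it for mismeasured or missing variables [1, 4, 7, 12]. The closest such work is by Breunig and Martin [4]. They assume that the mean report is monotone in the truth and is unbiased at two covariate values. Our adversary need satisfy neither condition.

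*Borrowed techniques.* Inverse regression is due to Li [18]. Reading a location and a variance from a characteristic function at high frequency comes from work on mean-shift contamination, where the shifts are independent of the noise [13, 16]; see also [9]. Frequency doubling is familiar from phase estimation [15]. Our vote over features parallels the majority rule for invalid instruments [14]. The lower bounds use moment matching by duality [17], a special case of Freud's inequality [11], and the invariance of odds ratios under selection [20].

## 3 Our Contributions

We give what is, to our knowledge, the first consistent RLSR estimator against an adversary that chooses both the locations and the values of a constant fraction of corruptions after seeing the responses.

1. **An efficient estimator with the optimal rate.** CIR needs no knowledge of the covariance, the noise level or $r$. For $n\gg d$, it is consistent even when $r=(n/d)^{-o(1)}$. With one hidden feature this is the exact threshold (Theorems 4 and 10).
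2. **An exact threshold when the exposed features are unknown.** If at most $m$ features are exposed, then $2m+1$ relevant features suffice and $2m$ do not (Theorems 5, 6 and 11).
3. **Two further impossibility results.** Adding noise to the exposed covariates does not restore consistency. Also, when $\sigma$ is unknown, no estimator handles both an adversary who sees only the covariates and one who sees only the responses (Theorem 11).

**Discussion on Problem Setting.** The proofs use Gaussianity of the covariates and the noise. We treat $\alpha$ as a constant and do not track the rate as $\alpha\to0$. The numerical constants are large, and we make no claim about practical performance. The rate in Theorem 5 is not claimed to be optimal.

**Paper Organization.** Section 4 defines the model. Section 5 develops CIR, Section 6 states its guarantees, and Section 7 gives the lower bounds. Full proofs are in the supplementary material.

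## 4 Problem Formulation

In (1), let $x_i\sim\mathcal N(0,\Sigma)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ be independent, with $\Sigma\succ0$ and $\sigma>0$. For $V\subseteq[d]$, write $x^V$ and $X^V$ for the features in $V$. Put $\|w\|_\Sigma^2=w^\top\Sigma w$ and $\iota=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants.

**Definition 1 ($V$-adversary).** *A $V$-adversary chooses $\mathbf b^*$, subject to $\|\mathbf b^*\|_0\le\alpha n$, as a function of $X^V$, $\mathbf y^\circ$ and an independent random seed. It knows $w^*,\Sigma,\sigma$ and the estimator.*

Thus $V=\emptyset$ exposes only the responses, and $V=[d]$ gives the fully adaptive adversary. Features outside $V$ are *hidden*.

**Definition 2 (Hidden correlation).** *Let $s^2=\operatorname{Var}(y^\circ\mid x^V)$ and $a=\sqrt{s^2-\sigma^2}$. The hidden correlation is $r=a/s$. Write $r_j$ for its value when $V=[d]\setminus\{j\}$.*

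We have $r>0$ exactly when some hidden feature is relevant. Our rates are expressed through

$$\mathcal R(r,t)=\min\left\{1,\sqrt{\frac{\log(e/r)}{\log(et)}}\right\},\qquad \mathcal R(0,t)=1.$$

We split the data into two halves of size $N=\lfloor n/2\rfloor$ and set

$$L=\log(N/d),\qquad \kappa=e^{-L/3},\qquad M=e^{L/8}.$$

*With high probability* means with probability at least $1-Ce^{-cN\kappa^2}$. Note that $N\kappa^2=(Nd^2)^{1/3}=d/\kappa$.

A *form* is a linear function $\ell(x,y^\circ)$, with norm given by $\|\ell\|^2=\mathbb E\ell^2$. Expectations of forms refer to a fresh clean point, with the coefficients held fixed even if they were computed from the data. On a given half, write $\ell_i=\ell(x_i,y_i^\circ)$ and $\boldsymbol\ell=(\ell_i)_{i\le N}$. The next condition plays the role of the SSC and SSS properties of [2, 3].

**Definition 3 (Regularity).** *A half is regular if, for every form with $\|\ell\|=1$ and every $t\ge0$,*

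$$\Big|\tfrac1N\|\boldsymbol\ell\|_2^2-1\Big|\le\kappa,\qquad \Big|\tfrac1N\#\{i:|\ell_i|>t\}-\Pr(|\ell|>t)\Big|\le\kappa .$$

## 5 CIR: An Inverse Regression Approach to Consistent Robust Regression

The corruptions may be correlated with $\boldsymbol\epsilon$. They are, however, independent of the noise in the regression of a hidden feature on everything else. CIR solves that regression and converts the answer.

Fix a nonzero vector $\nu$ that vanishes on $V$, and let

$$v^*=\Sigma^{-1}\nu/\|\nu\|_{\Sigma^{-1}},\qquad W=\{\beta y^\circ+\langle\gamma,x\rangle:\ \beta\in\mathbb R,\ \gamma\perp\nu\}.$$

The space $W$ contains everything the adversary sees about a point. The variable $u^*=\langle v^*,x\rangle$ is standard normal and independent of all $\langle\gamma,x\rangle$ with $\gamma\perp\nu$. Decompose $w^*=w'+a'v^*$ with $w'\perp\nu$, and put

$$t'=y^\circ-\langle w',x\rangle=a'u^*+\epsilon,\qquad s'=\|t'\|,\qquad r'=a'/s',\qquad \tau=\sigma/s'.$$

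Gaussian conditioning gives

$$u^*=(r'/s')\,t'+\tau\xi, \tag{2}$$

where $\xi$ is standard normal and independent of $W$. If we write the first term as $\beta y^\circ+\langle\gamma,x\rangle$, then $w^*=((1-\tau^2)v^*-\gamma)/\beta$. So it suffices to estimate the coefficients and the noise variance in (2).

Averaging $e^{\iota\omega u^*}$ over $\xi$ leaves the regression function in the phase and $\tau$ in the modulus. CIR fits the phase at a frequency $\omega$ that doubles in each round. This has a limit: beyond $\omega\approx\sqrt L/\tau$, the modulus falls below the sampling error. That frequency is too low to resolve a weak hidden signal. In this case CIR uses the Hermite truncation

$$F_\omega(u)=\sum_{j=0}^K\frac{(\iota\omega)^j}{j!}\mathrm{He}_j(u),\qquad\text{where}\quad\sum_{j\ge0}\frac{z^j}{j!}\mathrm{He}_j(u)=e^{zu-z^2/2}.$$

The degree needed is of order $(\omega r)^2$, which can be far below $\omega^2$. This is the source of the logarithmic dependence on $r$.

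The subroutine $\mathrm{REPAIR}(Z,\mathbf y)$ computes a least absolute deviations fit of $\mathbf y$ on the rows of $Z$, taken to be zero if $Z$ has no rows. It returns the fit, the median absolute residual $\hat s$, and a vector $\tilde{\mathbf y}$. This vector equals $\mathbf y$, except that responses with absolute residual above $R\hat s$ are replaced by their fitted values. The parameters $R,K_0,\delta$ are absolute constants.

**Algorithm 1: CIR (Consistent Inverse Regression).** Input: $X,\mathbf y,V$.

*On the first half:*

1. Run $\mathrm{REPAIR}(X,\mathbf y)$. Call its coefficients $w^0$ and its scale $\hat\sigma$.
2. Run $\mathrm{REPAIR}(X^V,\mathbf y)$. Let $q$ be the least squares residual of $\tilde{\mathbf y}$ on $X^V$, scaled to unit length. Set
$$\nu=Xq/\sqrt N,\quad \hat\Sigma=XX^\top/N,\quad \hat r=\|\nu\|_{\hat\Sigma^{-1}},\quad \hat v=\hat\Sigma^{-1}\nu/\hat r .$$
3. Set $K=\lfloor L/(220\log(e/\hat r))\rfloor$. If $K<K_0$, return $w^0$.

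*On the second half:*

4. Choose $B\in\mathbb R^{(d-1)\times d}$ with kernel spanned by $\nu$. Obtain $\tilde{\mathbf y}$ and $\hat s$ from $\mathrm{REPAIR}(BX,\mathbf y)$. Put $u_i=\langle\hat v,x_i\rangle$. For $\ell\in W$, put $\tilde\ell_i=\ell(x_i,\tilde y_i)$, and define $\mathrm{LS}(\mathbf z)=\arg\min_{\ell\in W}\|\mathbf z-\tilde{\boldsymbol\ell}\|_2$.
5. If $\hat\sigma/\hat s\le1/40$ (the *strong case*), set $\Omega=\sqrt L\,\hat s/(50\hat\sigma)$ and $f_\omega(u)=e^{\iota\omega u+\omega^2/2}$. Otherwise (the *weak case*), set $\Omega=\sqrt K/(10\hat r)$ and $f_\omega=F_\omega\mathbb 1\{|F_\omega|\le M\}$.
6. Let $J\ge0$ be the least integer with $2^{-J}\Omega\le\delta/(2\hat r)$. Start from $\ell=0$. For $\omega=2^{-J}\Omega,\dots,\Omega/2,\Omega$, compute
$$c_i=f_\omega(u_i)e^{-\iota\omega\tilde\ell_i},\qquad \hat D=\tfrac1N\sum_i\operatorname{Re}c_i,\qquad \ell\leftarrow\ell+\frac{\mathrm{LS}(\operatorname{Im}\mathbf c)}{\omega\hat D}.$$
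7. Write $\ell=\hat\beta y^\circ+\langle\hat\gamma,x\rangle$ and $\hat\chi=2\Omega^{-2}\log\hat D$. Return $\hat w=(\hat\chi\hat v-\hat\gamma)/\hat\beta$.

If an operation is undefined, return $w^0$, with $\hat r=0$ if it has not been computed. Since $X^Vq=0$, the vector $\nu$ vanishes on $V$. Also $\hat r\le1$, because $\hat r$ is the length of the projection of $q$ onto the row space of $X$.

## 6 Consistency Guarantees for CIR

**Theorem 4.** *There are absolute constants $\alpha_0,C_0>0$ such that the following holds for $\alpha\le\alpha_0$ and $n\ge C_0d$. Against every $V$-adversary, with high probability, CIR satisfies*

$$\|\hat w-w^*\|_\Sigma\le C\sigma\,\mathcal R(r,n/d).$$

*On this event it uses three least absolute deviations fits and $O(\log(2+\|w^*\|_\Sigma/\sigma)+\log\log n)$ least squares steps.*

For constant $r$, the error vanishes as soon as $n/d\to\infty$, which is also the condition needed without corruptions.

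Now suppose the learner knows only that $|V|\le m$, where $2m+1\le d$. For each $j$, run CIR with input $[d]\setminus\{j\}$. Keep the outputs of the $2m+1$ runs with the largest $\hat r$. Among these candidates, return the one at the center of the smallest $\hat\Sigma$-ball containing $m+1$ candidates.

**Theorem 5.** *Let $\rho$ be the $(2m+1)$-th largest of $r_1,\dots,r_d$. For $\alpha\le\alpha_0$, $n\ge C_0d$ and every $V$-adversary with $|V|\le m$, this estimator has error at most $C\sigma\mathcal R(\rho,n/d)$ with high probability.*

Note that $\rho>0$ exactly when $\|w^*\|_0>2m$. In fixed dimension, a grid search raises the breakdown point to $1/2$.

**Theorem 6.** *Fix $d,\Sigma,\sigma,w^*$ and $\alpha<1/2$. In each case below, an estimator running in time $n^{O(d)}$ converges to $w^*$ in probability, uniformly over adversaries:*

1. *$V$ is known and some hidden feature is relevant.*
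2. *Only a bound $|V|\le m$ is known, and $\|w^*\|_0>2m$.*

The value $1/2$ cannot be improved. An adversary who negates a uniformly random half of the responses produces the same data distribution from $w^*$ and from $-w^*$.

As in [2], the analysis has a coarse phase and a fine phase. We fix the constants in this order: $\delta$ small, $\eta=\delta^2$, $R$ and $K_0$ large, $\alpha_0$ small, and $C_0$ large. The last choice makes $\kappa$ as small as needed.

**Coarse convergence.** The first lemma holds even against a fully adaptive adversary. The second shows that $\nu$ captures most of the hidden signal.

**Lemma 7.** *On a regular half, let $A$ be any matrix of full row rank, possibly depending on the data. Let $s_A=\|y^\circ-\mathbb E[y^\circ\mid Ax]\|$. Then $\mathrm{REPAIR}(AX,\mathbf y)$ returns a fit within $9s_A$ of $\mathbb E[y^\circ\mid Ax]$, a scale in $[s_A/2,10s_A]$, and a vector satisfying*

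$$\|\tilde{\mathbf y}-\mathbf y^\circ\|_0\le\eta^2N,\qquad \|\tilde{\mathbf y}-\mathbf y^\circ\|_2\le\eta s_A\sqrt N .$$

**Lemma 8.** *With high probability, $|\hat r-r|\le0.2r+2\kappa$. Moreover, if CIR passes step 3, then*

$$r\ge\kappa^{1/4},\qquad |\hat r-r|\le r/4,\qquad 0.9r\le r'\le r,\qquad \|\hat v-v^*\|_\Sigma\le3\kappa .$$

**Fine convergence.** Write $\hat v=kv^*+v_\perp$ with $v_\perp\perp\nu$. By (2), the form $u=\langle\hat v,x\rangle$ satisfies

$$u=\mu+k\tau\xi,\qquad \mu=\beta t'+\langle v_\perp,x\rangle\in W,\qquad\beta=kr'/s'. \tag{3}$$

Put $\chi=1-k^2\tau^2$ and $D=e^{\omega^2\chi/2}$. Each round halves the error bound, which is what the next frequency requires.

**Lemma 9.** *With high probability, the following holds for every frequency $\omega$ used by CIR and every $\ell\in W$ with $\|\ell-\mu\|\le\delta/\omega$. The updated form $\ell^+$ satisfies $\|\ell^+-\mu\|\le\delta/(2\omega)$, and $|\log(\hat D/D)|\le1/2$.*

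## 7 Lower Bounds

**Theorem 10.** *Let $0<\alpha<1/2$, $0<r\le0.9$, $\Sigma=I$ and $n\ge\max\{d,9/\alpha\}$. Let $1\le|V|=m<d$. For every estimator, even one knowing $V,r,\sigma$, there are a model with hidden correlation $r$ and a $V$-adversary such that*

$$\Pr\big(\|\hat w-w^*\|_2\ge c_\alpha\sigma\,\mathcal R(r,n/m)\big)\ge1/4,$$

*where $c_\alpha>0$ depends only on $\alpha$. For $V=\emptyset$ and an unknown noise level in $[\sigma,2\sigma]$, the same holds with error $c_\alpha r\sigma\mathcal R(r,n)$.*

Fix $\alpha\le\alpha_0$ and a nonempty $V$, and consider the models with hidden correlation at least $r$. Theorems 4 and 10 show that the minimax rate is $\sigma\mathcal R(r,n/d)$ whenever $n\ge C_0d$ and either $m\ge d/2$ or $n\ge d^{1.01}$. For $V=\emptyset$ and $n\ge d^{1.01}$, the bounds match for constant $r$ and differ by a factor $r$ in general.

A *scenario* consists of a model $(w,\sigma)$ and an adversary. Call two scenarios *indistinguishable* if, for every $n$, their data distributions are within $e^{-\alpha n/6}$ in total variation. Let $w_V$ denote $w$ with its coordinates outside $V$ set to zero.

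**Theorem 11.** *Fix $\alpha\in(0,1/2)$, $\Sigma$, $\sigma$ and $w^*\neq0$. In each case below, for all $\lambda>1$ close enough to $1$, there are adversaries of the stated types that make the two scenarios indistinguishable.*

*(a) The model $(w^*,\sigma)$ with a $V_1$-adversary, and $(\lambda w^*_{V_1}+\lambda^{-1}w^*_{V_2},\sigma)$ with a $V_2$-adversary. Here $V_1,V_2$ are any disjoint sets whose union contains the support of $w^*$.*

*(b) The model $(w^*,\sigma)$ with an adversary who sees only $X$, and $(\lambda w^*,\sqrt\lambda\,\sigma)$ with one who sees only $\mathbf y^\circ$.*

*(c) The model $(w^*,\sigma)$ with an adversary who sees $\mathbf y^\circ$ and the vectors $x_i+z_i$, and $(\lambda w^*,\sigma)$ with one who sees only $\mathbf y^\circ$. Here the $z_i$ are independent centered Gaussian vectors with any fixed covariance.*

Theorems 6 and 11(a) answer our question. Fix $0<\alpha<1/2$ and a nonempty $S\subseteq[d]$, and ask for consistency at every $w^*$ with support $S$.

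- For a known $V$, this is possible **if and only if $S\not\subseteq V$**. For necessity, take $V_1=V$ and $V_2=\emptyset$.
- For an unknown $V$ of size at most $m$, it is possible **if and only if $|S|>2m$**. For necessity, split $S$ into two sets of size at most $m$.

# Supplementary Material

## A Regularity Guarantees

**Lemma 12.** *Both halves are regular with high probability. On a regular half, every form $\ell$ has the following properties.*

*(i) If $h:[0,\infty)\to[0,H]$ is continuous and nondecreasing, then $|\frac1N\sum_ih(|\ell_i|)-\mathbb Eh(|\ell|)|\le H\kappa$.*

*(ii) If $\kappa\le p\le1$ and $|T|\le pN$, then $\sum_{i\in T}\ell_i^2\le4\sqrt p\,N\|\ell\|^2$.*

*Proof.* After whitening, a half consists of $N$ standard Gaussian vectors in $\mathbb R^{d+1}$. We use two standard facts.

- With probability at least $1-2e^{-t^2/2}$, the singular values of their matrix lie within $\sqrt{d+1}+t$ of $\sqrt N$ [6].
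- With probability at least $1-e^{-2t^2}$, the empirical measure of every halfspace is within $(C\sqrt d+t)/\sqrt N$ of its probability. This is the VC bound [24, Section 8.3] combined with the bounded differences inequality.

Take $t=c\kappa\sqrt N$. Since $\sqrt{d/N}=\kappa^{3/2}$, regularity follows.

For (i), integrate the second regularity condition over the level sets of $h$. For (ii), let $\|\ell\|=1$ and $t=p^{-1/2}$. Apply (i) to $\min\{\ell^2,t\}$ to get

$$\frac1N\sum_{i\in T}\ell_i^2\le pt+\frac1N\sum_i\big(\ell_i^2-\min\{\ell_i^2,t\}\big)\le pt+\mathbb E(\ell^2-t)_++(1+t)\kappa .$$

Since $\mathbb E(\ell^2-t)_+\le\mathbb E\ell^4/(4t)\le1/t$, this is at most $4\sqrt p$. ∎

## B Convergence Proofs for CIR

**Proof of Lemma 7.** Let $t=y^\circ-\mathbb E[y^\circ\mid Ax]$, and let $g$ be the fitted form minus $\mathbb E[y^\circ\mid Ax]$. The corrupted set $T_0$ in this half has size at most $3\alpha_0N$. Optimality of the fit and the triangle inequality give

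$$\sum_i|g_i|\le2\sum_i|t_i|+2\sum_{i\in T_0}|g_i|\le2.2Ns_A+2\sqrt{6\alpha_0}\,N\|g\|.$$

By regularity, every nonzero form $\ell$ has at least $0.6N$ values $|\ell_i|$ above $\|\ell\|/2$, and at least $0.6N$ values at most $\|\ell\|$. So the left side is at least $0.3N\|g\|$. For small $\alpha_0$ we get $\|g\|\le9s_A$.

The clean residual $\rho=t-g$ has $s_A\le\|\rho\|\le10s_A$, since $t$ and $g$ are orthogonal. The same two counts, with $|T_0|<0.1N$, give $\|\rho\|/2\le\hat s\le\|\rho\|$.

An uncorrupted response is altered only if $|\rho_i|>R\|\rho\|/2$. This happens at most $8N/R^2$ times. Hence $\tilde{\mathbf y}$ and $\mathbf y^\circ$ differ on at most $pN$ indices, where $p=3\alpha_0+8/R^2$. On these indices, $|\tilde y_i-y_i^\circ|\le|\rho_i|+R\hat s\mathbb 1\{i\in T_0\}$. Lemma 12(ii) gives

$$\|\tilde{\mathbf y}-\mathbf y^\circ\|_2\le10s_A\sqrt N\,\big(2p^{1/4}+R\sqrt{3\alpha_0}\big).$$

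Choose $R$ large and then $\alpha_0$ small. ∎

**Proof of Lemma 8.** Write $\mathbb E[y^\circ\mid x^V]=\langle\bar w,x\rangle$ with $\bar w$ supported on $V$, and let $t=y^\circ-\langle\bar w,x\rangle$. Put

$$\nu^*=\mathbb E[xt]/s=\Sigma(w^*-\bar w)/s,\qquad\text{so that}\qquad\|\nu^*\|_{\Sigma^{-1}}=r.$$

Then $x=\mathbb E[x\mid x^V]+\nu^*t/s+z$, where $z$ is Gaussian, is independent of $(x^V,y^\circ)$, and has covariance at most $\Sigma$. Since $X^Vq=0$,

$$\nu=\lambda\nu^*+N^{-1/2}\sum_iq_iz_i,\qquad\lambda=\frac{\langle\mathbf t,q\rangle}{s\sqrt N}.$$

The unit vector $q$ depends only on what the adversary sees and on its seed. So $\sum_iq_iz_i$ has the law of $z$. A chi-squared tail bound gives $\|\nu-\lambda\nu^*\|_{\Sigma^{-1}}\le\kappa$ with high probability.

Let $P$ project onto the row space of $X^V$. As $t$ is orthogonal to the features in $V$, the first regularity condition and polarization give $\|P\mathbf t\|_2\le2\kappa s\sqrt N$. By Lemma 7,

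$$\|(I-P)\tilde{\mathbf y}-\mathbf t\|_2\le(\eta+2\kappa)s\sqrt N.$$

Hence $0.9\le\lambda\le1.1$. Regularity also gives $(1-\kappa)\Sigma\preceq\hat\Sigma\preceq(1+\kappa)\Sigma$. This proves $|\hat r-r|\le0.2r+2\kappa$ and $\|\hat v-v^*\|_\Sigma\le3\kappa$.

If CIR passes step 3, then $\hat r\ge e^{-L/220}$. It follows that $r\ge\kappa^{1/4}$ and $|\hat r-r|\le r/4$. Since $\nu$ vanishes on $V$,

$$a'=\frac{\langle w^*-\bar w,\nu\rangle}{\|\nu\|_{\Sigma^{-1}}}=a\cos\vartheta,$$

where $\vartheta$ is the angle between $\nu$ and $\nu^*$ in the $\Sigma^{-1}$ inner product. This angle is $O(\kappa/r)$. So $0.9a\le a'\le a$, and therefore $0.9r\le r'\le r$. ∎

For the fine phase, assume that both halves are regular, that the conclusions of Lemma 8 hold, and that CIR passes step 3. In (3) we then have $|k-1|\le3\kappa$ and $\|v_\perp\|_\Sigma\le3\kappa$. Using $r'^2+\tau^2=1$, we obtain

$$\|\mu\|\le2\hat r,\qquad 0\le\chi\le4\hat r^2,\qquad r'\ge\hat r/2. \tag{4}$$

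Lemma 7 gives $\tau/20\le\hat\sigma/\hat s\le20\tau$. Hence

$$\text{strong case: }\ \tau\le\tfrac12,\quad \tfrac{\sqrt L}{1000}\le\Omega\tau\le0.4\sqrt L;\qquad\text{weak case: }\ \tau\ge\tfrac1{800}. \tag{5}$$

If $\ell\in W$ has coefficient $b$ on $y^\circ$, then $\|\ell\|\ge|b|s'$. So Lemma 7 and regularity give, for all $\ell\in W$,

$$\|\tilde{\boldsymbol\ell}-\boldsymbol\ell\|_2\le\eta\sqrt N\|\ell\|,\qquad\tfrac12\sqrt N\|\ell\|\le\|\tilde{\boldsymbol\ell}\|_2\le2\sqrt N\|\ell\|. \tag{6}$$

The adversary can make the two halves dependent, so we specify the conditioning. First reveal its seed, all clean data outside the second half, and $(x_i^V,y_i^\circ)$ on the second half. This determines $\mathbf b^*$, steps 1–3 and $B$. Next reveal $Bx_i$ on the second half, and call the resulting $\sigma$-field $\mathcal F$.

Since $x^V$ is a linear function of $Bx$, the variables $\xi_i$ in (3) are independent standard normals given $\mathcal F$. The quantities $\mu_i$, $\tilde y_i$, $\Omega$, and the validity of (4)–(6), are all determined by $\mathcal F$.

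**Lemma 13.** *For every frequency used by CIR, we can write*

$$f_\omega(u_i)/D=e^{\iota\omega\mu_i}+\pi_i+\zeta_i,$$

*where $\|\boldsymbol\pi\|_2\le\eta\sqrt N$. Given $\mathcal F$, the $\zeta_i$ are independent, centered and bounded by $2M$. For all but $O(\log L)$ frequencies, $\boldsymbol\zeta=0$.*

*Proof. Strong case.* Here $f_\omega(u_i)/D=e^{\iota\omega\mu_i}e^{\iota b\xi_i+b^2/2}$ with $b=\omega k\tau$.

If $b\le\eta/4$, take $\boldsymbol\zeta=0$. Then $|\pi_i|\le\frac\eta4(1+|\xi_i|)$, and regularity gives $\|\boldsymbol\xi\|_2\le2\sqrt N$, which suffices.

By (5), only $O(\log L)$ frequencies have $b>\eta/4$. For those, take $\boldsymbol\pi=0$. The factor $e^{\iota b\xi_i+b^2/2}$ has mean one, and its modulus is at most $M$ by (5).

*Weak case.* There are $O(\log L)$ frequencies in all. Let $\zeta_i$ be $f_\omega(u_i)/D$ minus its conditional mean. As $D\ge1$, we have $|\zeta_i|\le2M$ and $|\pi_i|\le M+1$. The bias $\pi_i$ has two sources.

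The first is truncation of the series. We have

$$\mathbb E[e^{zu_i-z^2/2}\mid\mathcal F]=e^{z\mu_i-z^2\chi/2}.$$

At $z=\iota\omega$, this function equals $De^{\iota\omega\mu_i}$, and its Taylor polynomial of degree $K$ equals $\mathbb E[F_\omega(u_i)\mid\mathcal F]$. Cauchy's estimate on $|z|=2\omega$ bounds their difference by $h_1(|\mu_i|)$, where

$$h_1(t)=2^{-K}e^{2\omega t+2\omega^2\chi}.$$

We use $\mathbb Ee^{b|\mu|}\le2e^{b^2\|\mu\|^2/2}$. With (4) and $\omega\hat r\le\sqrt K/10$, this gives

$$\mathbb Eh_1(|\mu|)^2\le2\cdot4^{-K}e^{48\omega^2\hat r^2}\le2\cdot2^{-K}.$$

The second source is the cutoff at $M$. Cauchy's estimate on $|z|=\sqrt K$ gives $|\mathrm{He}_j(u)|/j!\le K^{-j/2}e^{\sqrt K|u|+K/2}$. Hence $|F_\omega(u)|\le(e^2/\hat r)^Ke^{\sqrt K|u|}$. Since $k\tau\le1$, the cutoff changes the conditional mean by at most

$$\frac{\mathbb E[|F_\omega(u_i)|^2\mid\mathcal F]}{M}\le h_2(|\mu_i|),\qquad h_2(t)=\frac2M\Big(\frac{e^3}{\hat r}\Big)^{2K}e^{2\sqrt Kt}.$$

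From $\|\mu\|\le2$ and the choice of $K$,

$$\mathbb Eh_2(|\mu|)^2\le8M^{-2}(e/\hat r)^{44K}\le8e^{-L/20}.$$

Finally apply Lemma 12(i) to $h=\min\{M+1,h_1+h_2\}^2$. That lemma holds for all forms and all such $h$ at once, so their dependence on the data is harmless. We get

$$\tfrac1N\|\boldsymbol\pi\|_2^2\le4\cdot2^{-K_0}+16e^{-L/20}+(M+1)^2\kappa\le\eta^2 .\qquad∎$$

**Proof of Lemma 9.** Let $P$ project onto the span of the all-ones vector and $\{\tilde{\boldsymbol\ell}:\ell\in W\}$. This space has dimension at most $d+1$ and is determined by $\mathcal F$. We first show that, with high probability,

$$\big\|P\big(\zeta_ie^{-\iota\omega\tilde\ell_i}\big)_{i\le N}\big\|_2\le\eta\sqrt N\quad\text{whenever }\ \|\ell-\mu\|\le1/\omega. \tag{7}$$

Condition on $\mathcal F$. Fix $\ell$ and a real unit vector $\mathbf z$ in the range of $P$. By Hoeffding's inequality, the real and imaginary parts of $\sum_iz_i\zeta_ie^{-\iota\omega\tilde\ell_i}$ each exceed $M\kappa\sqrt N$ in magnitude with probability at most $2e^{-N\kappa^2/8}$. Take a union bound over:

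- a $\frac12$-net of the vectors $\mathbf z$, of size at most $5^{d+1}$;
- a $(\kappa/\omega)$-net of the forms $\ell$, of size at most $(3/\kappa)^d$;
- the $O(\log L)$ frequencies with $\boldsymbol\zeta\ne0$.

Since $N\kappa^2=d/\kappa$, the total failure probability is at most $Ce^{-cN\kappa^2}$. By (6), moving $\ell$ to its net point changes the vector in (7) by at most $4M\kappa\sqrt N$. So the left side of (7) is at most $8M\kappa\sqrt N\le\eta\sqrt N$.

Now let $\Delta=\omega(\mu-\ell)$, with $\|\Delta\|\le\delta$. We have $\tilde\ell_i=\ell_i$ outside a set of at most $\eta^2N$ indices. Lemma 13 therefore gives

$$c_i/D=e^{\iota\Delta_i}+\pi_i'+\zeta_ie^{-\iota\omega\tilde\ell_i},\qquad\|\boldsymbol\pi'\|_2\le3\eta\sqrt N.$$

Average the real parts, using (7) and $1-\cos t\le t^2/2$. This gives $|\hat D/D-1|\le\delta^2+4\eta=5\delta^2$, which proves the second claim.

For the imaginary parts, note that $|\sin\Delta_i-\Delta_i|\le\delta|\Delta_i|/6$ when $|\Delta_i|\le\sqrt\delta$. At most $2\delta N$ indices violate this condition. On those, use $|\sin\Delta_i-\Delta_i|\le2|\Delta_i|$ and Lemma 12(ii). Together these give $\|\sin\boldsymbol\Delta-\boldsymbol\Delta\|_2\le C\delta^{5/4}\sqrt N$.

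By (6), $\mathrm{LS}(\tilde{\boldsymbol\Delta})=\Delta$ and $\|\mathrm{LS}(\mathbf z)\|\le2\|P\mathbf z\|_2/\sqrt N$. Hence

$$\|\mathrm{LS}(\operatorname{Im}\mathbf c/D)-\Delta\|\le C\delta^{5/4}+10\eta.$$

It follows that

$$\omega\|\ell^+-\mu\|=\big\|(D/\hat D)\,\mathrm{LS}(\operatorname{Im}\mathbf c/D)-\Delta\big\|\le C\delta^{5/4}.$$

This $C$ does not depend on $\delta$, so the bound is at most $\delta/2$ for small $\delta$. ∎

**Proof of Theorem 4.** Suppose CIR stops at step 3. If $r\le\kappa^{1/4}$, then $\log(e/r)\ge L/12$. Otherwise $\hat r\ge r/2$ by Lemma 8, and $K<K_0$ gives $L\le C\log(e/r)$. In both cases $\mathcal R(r,n/d)\ge c$. The bound $\|w^0-w^*\|_\Sigma\le9\sigma$ from Lemma 7 then suffices.

Suppose CIR continues. By (4), the start $\ell=0$ satisfies the hypothesis of Lemma 9 at the first frequency. By induction, the final values satisfy $\|\ell-\mu\|\le1/\Omega$ and $|\hat\chi-\chi|\le1/\Omega^2$. The two terms of

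$$\ell-\mu=(\hat\beta-\beta)t'+\langle g,x\rangle,\qquad g=\hat\gamma+\hat\beta w'-v_\perp,$$

are orthogonal, because $g\perp\nu$. So $s'|\hat\beta-\beta|\le1/\Omega$ and $\|g\|_\Sigma\le1/\Omega$. By (4) and (5), $\Omega r'\ge4$ once $K_0$ and $L$ are large. Hence $\hat\beta\ge r'/(2s')$.

Substitute $w^*=w'+a'v^*$ and $\beta a'=k(1-\tau^2)$ into the definition of $\hat w$. This gives the identity

$$\hat\beta(\hat w-w^*)=(\hat\chi-\chi)\hat v-g-(\hat\beta-\beta)a'v^*+k\tau^2(v^*-k\hat v).$$

Consequently

$$\|\hat w-w^*\|_\Sigma\le C\,\frac{s'}{r'}\Big(\frac1\Omega+\tau^2\kappa\Big)\le\frac{C\sigma}{r'\tau\Omega}+C\sigma\kappa^{3/4}.$$

In the strong case, (5) gives $r'\tau\Omega\ge c\sqrt L$. In the weak case, (4) and (5) give $r'\tau\Omega\ge c\sqrt K\ge c\sqrt{L/\log(e/r)}$. Also $\kappa^{3/4}\le C/\sqrt L$, and passing step 3 ensures $\log(e/r)\le L$. This proves the error bound. The number of rounds follows from $\Omega\hat r\le C\sqrt L\,s'/\sigma$. ∎

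**Proof of Theorem 5.** For $j\notin V$, a $V$-adversary is also a $([d]\setminus\{j\})$-adversary. So Theorem 4 and Lemma 8 hold for all such runs at once. The union bound is absorbed into the constants because $d\le N\kappa^2$.

At least $m+1$ hidden features have $r_j\ge\rho$, and hence $\hat r_j\ge0.8\rho-2\kappa$. At least $m+1$ of the retained runs belong to hidden features, and these are the hidden features with the largest $\hat r_j$. So at least $m+1$ retained hidden features have $\hat r_j\ge0.8\rho-2\kappa$.

If $\rho\ge20\kappa$, these features have $r_j\ge\rho/2$. If $\rho<20\kappa$, then $\mathcal R(\rho,n/d)\ge c$. Either way, $m+1$ of the $2m+1$ candidates have error at most $E=C\sigma\mathcal R(\rho,n/d)$.

The selected ball therefore has radius at most $3E$. It contains $m+1$ candidates, so it contains an accurate one. Its center has error at most $5E$. ∎

**Proof of Theorem 6.** Fix a hidden feature $j$. Let $z$ consist of the other features and $y^\circ$, and let $\tilde z_i$ be $z_i$ with $y_i$ in place of $y_i^\circ$. Write $x^j=\langle\theta^*,z\rangle+\tau\xi$, where $\xi$ is standard normal and independent of $z$.

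Let $\beta$ be the coefficient of $y^\circ$ in $\theta^*$. Let $\gamma\in\mathbb R^d$ collect the other coefficients, with $\gamma_j=0$. Then $\beta\ne0$ exactly when $j$ is relevant. Taking expectations given $x$ yields

$$\beta w^*=e_j-\gamma-\tau^2\Sigma^{-1}e_j. \tag{8}$$

We estimate $\tau^2$ and then $\theta^*$. Let $\Theta=n^{-1}\mathbb Z^d\cap[-n,n]^d$ and $J=\lfloor(\log n)^{1/7}\rfloor$. Define

$$\varphi_\omega(\theta)=\frac1n\sum_i\cos\big(\omega(x_i^j-\langle\theta,\tilde z_i\rangle)\big),\qquad g_i(\theta)=\langle\theta^*,z_i\rangle-\langle\theta,\tilde z_i\rangle .$$

Condition on all the $z_i$ and the seed. By Hoeffding's inequality, with probability tending to one, $\varphi_\omega(\theta)$ is within $n^{-1/3}$ of its conditional mean for all $\theta\in\Theta$ and all integers $|\omega|\le J^3$. Since $e^{J^6\tau^2/2}=n^{o(1)}$, we have uniformly

$$e^{\omega^2\tau^2/2}\varphi_\omega(\theta)=\frac1n\sum_i\cos(\omega g_i(\theta))+o(1).$$

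The right side is at most $1+o(1)$. At the grid point $\theta_0$ nearest $\theta^*$, it is at least $1-2\alpha-o(1)$. Therefore

$$\hat\tau^2:=-2J^{-6}\log\max_\Theta\varphi_{J^3}=\tau^2+O(J^{-6}).$$

Let $p_l=(1-|l|/J)/J$ for $|l|<J$. The normalized Fejér kernel $\Phi(t)=\sum_lp_l\cos(lt)$ takes values in $[0,1]$, and $\Phi(0)=1$. Uniformly on $\Theta$,

$$Q(\theta):=\sum_lp_l\,e^{(lJ)^2\hat\tau^2/2}\varphi_{lJ}(\theta)=\frac1n\sum_i\Phi(Jg_i(\theta))+o(1).$$

In particular $Q(\theta_0)\ge1-\alpha-o(1)$. Uniformly over $\|\theta-\theta^*\|_2\ge J^{-1/2}$, the Gaussian characteristic function gives $\mathbb E\Phi(J\langle\theta^*-\theta,z\rangle)\le1/J+o(1)$. Hoeffding's inequality on the clean data, with a union bound over $\Theta$, then gives $Q(\theta)\le\alpha+o(1)$ for all such $\theta$.

As $\alpha<1/2$, the maximizer of $Q$ converges to $\theta^*$. Substituting it, $\hat\tau^2$ and the sample covariance into (8) gives a consistent estimate whenever $j$ is hidden and relevant.

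In case 1, use the hidden feature with the largest $|\hat\beta|$. In case 2, keep the $2m+1$ features with the largest $|\hat\beta|$. With probability tending to one, at least $m+1$ of them are hidden and relevant. Return the coordinatewise median of their estimates, setting any undefined estimate to zero. ∎

## C Proofs of the Lower Bounds

Each adversary below treats the points independently and alters each with probability at most $\alpha/2$. If it would exceed its budget, it alters nothing. By the Chernoff bound, this has probability at most $e^{-\alpha n/6}$.

**Lemma 14.** *For every integer $K\ge1$ and $0<h_0\le1/2$, there are measures $G_h=\delta_{-h}+U_h$ on $\mathbb R$, indexed by $|h|\le h_0$, whose moments of orders $0,\dots,K$ do not depend on $h$. Moreover $0\le U_h\le\bar U$ for a measure satisfying $\int e^{t^2}d\bar U\le40h_0\sqrt K$.*

*Proof.* Bernstein's inequality states that $|P'(0)|\le(\deg P/b)\max_{[-b,b]}|P|$ for every polynomial $P$. For $\deg p\le K$, apply it to $p(t)(1-t^2/K)^{2K}$ with $b=\sqrt K$. This gives

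$$|p'(0)|\le5\sqrt K\max_{|t|\le\sqrt K}|p(t)|e^{-2t^2}.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\Lambda$ with $\int p\,d\Lambda=p'(0)$ for all such $p$, and with $\int e^{2t^2}d|\Lambda|\le5\sqrt K$. Let $\Lambda_b$ be its translate by $b$, and set

$$U_h=\int_{-h}^0\Lambda_b\,db+\int_{-h_0}^{h_0}|\Lambda_b|\,db,\qquad\bar U=2\int_{-h_0}^{h_0}|\Lambda_b|\,db.$$

The first term of $U_h$ integrates $p$ to $p(0)-p(-h)$. So $\int p\,dG_h$ does not depend on $h$. The bound on $\bar U$ follows from $e^{(t+b)^2}\le2e^{2t^2}$ for $|b|\le1/2$. ∎

**Proof of Theorem 10.** Rescale so that $\sigma^2=1-r^2$. Let $u$ be a hidden feature, and let $z=ru+\sigma\xi$ with $\xi$ an independent standard normal. Then $z$ has the standard normal density $\phi$.

Put $\alpha'=\alpha/10$, and choose $T\ge1$ with $\Pr(|z|>T)\le\alpha'$. Let $h_0=c_1/\sqrt K$, where $c_1=c_1(\alpha)\le1/40$ is small and $K$ is chosen below. Consider the models

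$$y^\circ=(1+\theta)z+g,\qquad g=\langle v,x^V\rangle,\qquad 0\le\theta\le\frac{h_0}{2T},\quad\|v\|_2\le\frac{h_0}{2T}.$$

All have hidden correlation $r$, and in each a $V$-adversary knows $z$ and $g$.

*The adversary.* Let $q(y)=(1-3\alpha')\phi(y)\mathbb 1\{|y|\le T\}$. Put $h(y)=(\theta y+g)/(1+\theta)$ if $|g|\le h_0/2$, and $h(y)=0$ otherwise. Then $|h(y)|\le h_0$ on $[-T,T]$. For fixed $g$, define a measure on pairs $(z,y)$ as the image of $q(y)\,dy\,G_{h(y)}(dt)$ under $z=y+t$.

For $|y|\le T$ we have $\phi(y)\le\phi(y+t)e^{T|t|+t^2/2}$. Treat the atom of $G_h$ and the part $U_h\le\bar U$ separately. The $z$-marginal then has density at most

$$\phi(z)\Big[(1-3\alpha')(1+\theta)e^{Th_0+h_0^2}+40c_1e^{T^2/2}\Big]\le(1-2\alpha')\phi(z)$$

for small $c_1$. Add $\alpha'$ times the product of $\phi$ and the uniform law on $[-T,T]$. Then add mass at $y=T+1$ until the $z$-marginal equals $\phi$. The adversary reports $y$ drawn from the resulting conditional law given $z$.

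When $|g|\le h_0/2$, the atom of $G_{h(y)}$ corresponds to $y=(1+\theta)z+g$, which is the clean response. So a response is altered with probability at most $5\alpha'=\alpha/2$.

*The divergence.* Let $P_{\theta,v}$ be the law of one observed point, and let $H_j=\mathrm{He}_j/\sqrt{j!}$. Mehler's formula states that the density of $z$ given $u$ is $\phi(z)\sum_jr^jH_j(u)H_j(z)$. Cramér's inequality states that $|H_j(t)|\le1.09e^{t^2/4}$, which justifies termwise integration. On $[-T,T]$, the density of the report given $x$ is therefore

$$\frac{\alpha'}{2T}+q(y)\sum_{j\ge0}r^jH_j(u)\int H_j(y+t)\,G_{h(y)}(dt).$$

Let $\Delta(x,y)$ be the difference between this density and the one for $\theta=0$, $v=0$. By Lemma 14, the terms with $j\le K$ cancel. By Cramér's inequality, each remaining integral is at most $Ce^{y^2/2}$ in magnitude. Orthonormality in $u$ gives $\mathbb E_x\Delta(x,y)^2\le Cr^{2K}$.

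Under $P_{0,0}$ and given $x$, the report has density at least $\alpha'/(2T)$ on $[-T,T]$ and mass at least $\alpha'$ at $T+1$. The difference in mass at $T+1$ is $-\int\Delta\,dy$. Hence

$$\mathrm{KL}(P_{\theta,v}\|P_{0,0})\le\chi^2(P_{\theta,v}\|P_{0,0})\le\frac{4T}{\alpha'}\int_{-T}^T\mathbb E_x\Delta(x,y)^2\,dy\le C_\alpha r^{2K}.$$

*The packing.* Let $\bar m=\max\{m,1\}$, and take the least $K\ge1$ with $nC_\alpha r^{2K}\le\bar m\log2$. Since $r\le0.9$, we have $h_0\ge c_\alpha\mathcal R(r,n/\bar m)$.

If $m\ge1$, set $\theta=0$. By a volume argument, choose $16^m$ admissible vectors $v$ at mutual distance at least $h_0/(32T)$. If $m=0$, choose $16$ equally spaced values of $\theta$. Their regression vectors are at mutual distance at least $rh_0/(30T)$.

By Fano's inequality, any rule for identifying the model errs with average probability at least

$$1-\frac{\bar m\log2+\log2}{\bar m\log16}\ge\frac12.$$

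An estimate with error below half the separation would identify the model. Enforcing the budget lowers the error probability by at most $e^{-\alpha n/6}\le1/4$. Since $\sigma\le1$, the theorem follows. ∎

**Proof of Theorem 11.** Let $f(y\mid x)$ and $f'(y\mid x)$ be the clean response densities in the two models. The adversaries keep a response with probabilities $p(x,y)$ and $p'(x,y)$ respectively, and otherwise replace it by zero.

If $fp=f'p'$, the two observed laws agree away from $y=0$. They then agree at $y=0$ as well, because the covariates have the same law. In each case below, $p$ and $p'$ tend to one pointwise as $\lambda\downarrow1$. So the common probability of an alteration is eventually at most $\alpha/2$. Enforcing the budget gives total variation at most $e^{-\alpha n/6}$. It remains to exhibit $p$ and $p'$.

(a) Let $g_k=\langle w^*_{V_k},x\rangle$ for $k=1,2$. Expanding the squares verifies that

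$$(y-g_1-g_2)^2+(\lambda^2-1)\Big(g_1-\frac y{\lambda+1}\Big)^2=\Big(y-\lambda g_1-\frac{g_2}\lambda\Big)^2+(\lambda^2-1)\Big(\frac{g_2}\lambda-\frac y{\lambda+1}\Big)^2 .$$

With $b=(\lambda^2-1)/\sigma^2$, take

$$p=\exp\Big(-\frac b2\Big(g_1-\frac y{\lambda+1}\Big)^2\Big),\qquad p'=\exp\Big(-\frac b2\Big(\frac{g_2}\lambda-\frac y{\lambda+1}\Big)^2\Big).$$

The first depends only on $(x^{V_1},y)$, and the second only on $(x^{V_2},y)$.

(b) Let $g=\langle w^*,x\rangle$. We have

$$(y-g)^2+(\lambda-1)g^2=\lambda^{-1}(y-\lambda g)^2+(1-\lambda^{-1})y^2.$$

Take $p=\lambda^{-1/2}e^{-(\lambda-1)g^2/(2\sigma^2)}$ and $p'=e^{-(1-1/\lambda)y^2/(2\sigma^2)}$. The first depends only on $x$, and the second only on $y$.

(c) Start from (a) with $V_1=[d]$ and $V_2=\emptyset$. The first adversary now knows only $y$ and $g_1+\zeta$, where $\zeta=\langle w^*,z\rangle$ has some variance $\varsigma^2$. Take $\lambda$ close enough to $1$ that $b\varsigma^2<1$, and let it keep the response with probability

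$$\exp\Big(-\frac{b}{2(1-b\varsigma^2)}\Big(g_1+\zeta-\frac y{\lambda+1}\Big)^2\Big).$$

Averaging over $\zeta$ gives $\sqrt{1-b\varsigma^2}\,p$. The second adversary keeps the response with probability $\sqrt{1-b\varsigma^2}\,p'$, which depends only on $y$. ∎
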